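\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[margin=2cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\def\R{\mathbb{R}}\def\C{\mathbb{C}}\def\one{\mathbf{1}}
\def\x{\mathbf{x}}\def\y{\mathbf{y}}\def\z{\mathbf{z}}\def\u{\mathbf{u}}
\def\v{\mathbf{v}}\def\w{\mathbf{w}}\def\s{\mathbf{s}}\def\p{\mathbf{p}}
\def\h{\mathbf{h}}\def\g{\mathbf{g}}\def\e{\mathbf{e}}\def\r{\mathbf{r}}
\def\d{\mathbf{d}}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\dist}{dist}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Lossless Separation Principle for Distributed Optimization\\ with Flow Trackers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

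\begin{abstract}
A flow tracker, in the sense of Touri and Gharesifard, is a distributed control system whose average state integrates the average input and is observed by each agent up to an error with exponentially fading memory. Gradient feedback with a vanishing step-size turns any such system into a solver for convex problems with bounded gradients. We show that this separation of mixing from optimization can be achieved with no loss in the order of convergence. For every flow tracker with input-independent constants, accessed only through its inputs and outputs, a local law with a constant proximal step finds a zero of a sum of maximal monotone operators whenever one exists. The residual of the current estimates is $O(\tau/t)$, where $\tau$ is a known settling time of the tracker. The agents evaluate their own resolvents, share a clock, and store $O(\log t)$ vectors. For Lipschitz convex costs, the resulting rate is optimal among zero-respecting laws. Restarted variants, tuned to the problem class, give accelerated rates for smooth or strongly convex costs. We also prove that no linear time-invariant feedback of any order, identical across agents and coordinates, solves all convex quadratic problems through all flow trackers, however fast they mix.
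\end{abstract}

\section{Introduction}\label{sec:intro}

In distributed optimization, the agents of a network hold private costs and must agree on a minimizer of their sum. An algorithm for this task has two jobs: it mixes information, and it optimizes. Touri and Gharesifard~\cite{TG} showed that these jobs can be separated. They isolated two input-output properties of a mixing dynamics, called a system with these properties a \emph{flow tracker}, and proved that gradient feedback with a vanishing step-size makes any flow tracker solve convex problems with bounded gradients. Their theorem gives no rate. They also asked whether the step-size could be held constant, and showed by an example that it cannot be for their feedback.

This leaves open what the separation costs. An algorithm designed for a specific mixing rule can exploit its algebra. A feedback designed for all flow trackers knows only a bound on the size of the observation errors, whose directions may be adversarial. We ask whether such a feedback can still converge at the optimal rate, and whether it can be linear and time-invariant. The relevant literature falls into two groups.

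\emph{Discrete-time dynamics:} Subgradient methods~\cite{NO09,NO15} work on time-varying graphs, with guarantees of order $\log k/\sqrt{k}$ after $k$ rounds in the directed case. For Lipschitz costs, the lower bound with exact averaging has order $1/k$~\cite{AS}. This order is attained on fixed undirected graphs~\cite{SBBLM} and, by Kovalev, Borodich, Gasnikov and Feoktistov~\cite{KBGF}, on time-varying graphs. The latter result is the closest to ours. It concerns Lipschitz costs and gossip matrices with zero row and column sums, and it uses an error-feedback mechanism built on these matrices. Optimal methods for smooth costs~\cite{KGGR,LL} are likewise built on balanced linear mixing. The standard way to accommodate an arbitrary averaging routine is to run it for a number of rounds that grows logarithmically with the iteration count~\cite{JXM,HA}, which leaves a logarithmic factor in the complexity. Splitting methods for monotone inclusions over networks are studied, for example, in~\cite{BD,NNT}.

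\emph{Continuous-time dynamics:} Saddle-point dynamics converge with constant gains on fixed undirected graphs, and on fixed weight-balanced graphs when the costs are smooth~\cite{WE,GC}. For smooth strongly convex costs, non-vanishing gains also suffice on jointly connected weight-balanced graphs~\cite{LCH}. These arguments use the Laplacian structure of the coupling and do not extend to a general flow tracker.

\subsection{Statement of contributions}
Throughout, the constants of a flow tracker do not depend on its input. The agents share a clock and evaluate their own resolvents, and only communication time is counted.

Our main result, Theorem~\ref{thm:main}, is a local law that works with every flow tracker whose settling time $\tau$ is known. It solves every solvable inclusion $0\in\sum_iA_i(x)$ with maximal monotone $A_i$, which covers nonsmooth costs, private constraints and convex-concave saddle problems. The residual of the current estimates is at most $25R\tau/t$, where $R$ measures the initial data. Up to an absolute constant, this is the guarantee of the underlying iteration when an \emph{exact} average is supplied once every $\tau$ time units. The limit point does not depend on the tracker. The theorem applies to push-sum on time-varying directed graphs, under the ergodicity hypothesis of~\cite{TG}. We are not aware of an earlier residual bound of this order for monotone inclusions on such graphs, or of an optimal rate for nonsmooth costs with black-box averaging.

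For Lipschitz convex costs, we prove a matching lower bound for zero-respecting laws. For a tracker started at zero and known problem constants, restarts give the accelerated rates for smooth costs, strongly convex costs, and costs that are both.

Our second result, Theorem~\ref{thm:lti}, extends the example of~\cite{TG} from constant-step gradient feedback to all linear time-invariant controllers that treat agents and coordinates alike. Each of them fails on a convex quadratic problem for some two-agent flow tracker, which may be taken to mix arbitrarily fast.

Our law applies Halpern's iteration~\cite{Hal,Lie} to the product-space Douglas--Rachford operator~\cite{LM,Spi}. We use the potential function of~\cite{Dia}, and tolerance of weighted square-summable errors is known for this iteration~\cite{LTZ}. The dyadic bookkeeping is modeled on the binary-tree mechanism for running sums~\cite{DNPR}. Second-order consensus estimators appear, for Laplacian-based algorithms, in~\cite{VSL}. Two estimates are new. First, any flow tracker can follow the average of a sequence with an error controlled by its \emph{second} differences, at constant amortized cost. Second, the second differences along the inexact iteration have precisely the summability that the iteration demands of its errors.

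\subsection{Organization}
Sections~\ref{sec:prelim} and~\ref{sec:problem} contain the notation and the model. Section~\ref{sec:main} presents the law and the two main theorems, and Section~\ref{sec:implications} draws their consequences. All proofs are collected in Section~\ref{sec:proofs}, and Section~\ref{sec:conclusions} concludes.

\section{Mathematical Preliminaries}\label{sec:prelim}

Let $[n]=\{1,\dots,n\}$. Vectors in $\R^d$ are rows. A bold letter $\x$ denotes a matrix in $\R^{n\times d}$ whose row $x_i$ belongs to agent $i$, and $\bar x=\frac1n\sum_ix_i$. Subscripts on bold letters are step indices. Bold letters carry the Frobenius inner product and norm, and linear operators carry the induced norm. With $\one$ the all-one column, put
\[
J=\tfrac1n\one\one^T,\qquad N=2J-I .
\]
Then $J\x=\one\bar x$, and $N$ is an isometry with $N^2=I$. For a sequence $(\h_k)$, we write
\[
\Delta^2\h_k=\h_k-2\h_{k-1}+\h_{k-2},\qquad
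\|\h\|_{[K]}=\Big(\sum_{k=1}^Kk^2\|\h_k\|^2\Big)^{1/2}.
\]
We will use the bound $(\sum_{k\ge1}k^{-2})^{1/2}\le1.3$.

The following facts are standard~\cite{BC}. If $A$ is maximal monotone and $\alpha>0$, the resolvent $P=(I+\alpha A)^{-1}$ is everywhere defined, and both $P$ and $2P-I$ are nonexpansive. If $T$ is nonexpansive, its fixed points form a closed convex set. Moreover, with $G=(I-T)/2$, both $G$ and $I-G$ are nonexpansive and
\begin{equation}\label{eq:coco}
\ip{G(\s)-G(\s')}{\s-\s'}\ge\|G(\s)-G(\s')\|^2 .
\end{equation}
We also need Wittmann's theorem~\cite{Wit}: if $T$ is nonexpansive and has a fixed point, then the iteration $\s_{k+1}=\frac1{k+1}\s_1+\frac k{k+1}T(\s_k)$ converges to the fixed point nearest to $\s_1$.

\section{Problem Formulation}\label{sec:problem}

The agents interact only through a system of the form
\begin{equation}\label{eq:system}
\dot x_i=\phi_i(t,\x,\w,u_i),\qquad \dot w_i=\psi_i(t,\x,\w),\qquad y_i=o_i(t,x_i,w_i,u_i),
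\end{equation}
where $x_i,u_i,y_i\in\R^d$, and $\w$ collects auxiliary states $w_i$ of any dimension. At time $t$, the maps $\phi_i$ and $\psi_i$ involve only agent $i$ and its current neighbors. We assume that every admissible initial condition and smooth input produce a unique solution on $[0,\infty)$.

\begin{definition}[\cite{TG}]\label{def:tracker}
System~\eqref{eq:system} is a \emph{flow tracker} with constants $c\ge1$ and $\lambda\in(0,1)$ if, for all admissible initial conditions and smooth inputs,
\begin{enumerate}[I.]
\item $\dot{\bar x}(t)=\bar u(t)$;
\item $\displaystyle\|\y(t)-J\x(t)\|\le Q(t):=c\Big(\lambda^t\|\x(0)\|+\int_0^t\lambda^{t-s}\|\u(s)\|\,ds\Big)$.
\end{enumerate}
A \emph{settling time} of the tracker is any $\tau$ with $c\lambda^\tau\le\delta$, where $\delta:=10^{-3}$.
\end{definition}

Apart from the choice of norm, this differs from~\cite{TG} in two respects. The gain in I is normalized, and the constants in II may not depend on the input. Both conditions hold for averaging and push-sum (Proposition~\ref{prop:push}).

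Agent $i$ holds a set-valued operator $A_i$ on $\R^d$. It chooses $u_i$, reads $y_i$, and knows the time. It has no access to $x_i$, $w_i$ or the graph. The common goal is to solve
\begin{equation}\label{eq:problem}
0\in\sum_{i=1}^nA_i(x).
\end{equation}

\begin{assumption}[Assumption on the Problem]\label{as:problem}
Each $A_i$ is maximal monotone, and~\eqref{eq:problem} has a solution.
\end{assumption}

For closed proper convex costs $f_i$, we take $A_i=\partial f_i$, so that solutions of~\eqref{eq:problem} minimize $F=\sum_if_i$. Assumption~\ref{as:problem} then holds if $F$ has a minimizer and the relative interiors of the domains of the $f_i$ have a common point.

Fix a step-size $\alpha>0$, and let $P$ apply $(I+\alpha A_i)^{-1}$ to row $i$. For $\s\in\R^{n\times d}$, set $\p=P(\s)$, $\v=(\s-\p)/\alpha$ and $\h=2\p-\s$. Then $v_i\in A_i(p_i)$. Define
\begin{equation}\label{eq:G}
G(\s)=\tfrac12(\s-N\h)=\p-J\h=(I-J)\p+\alpha J\v .
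\end{equation}
Since $N(2P-I)$ is nonexpansive, $G$ satisfies~\eqref{eq:coco}. The \emph{residual}
\[
\|G(\s)\|=\Big(\sum_{i=1}^n\|p_i-\bar p\|^2+n\alpha^2\|\bar v\|^2\Big)^{1/2}
\]
measures both disagreement and failure of optimality. It vanishes exactly on the nonempty closed convex set
\[
Z=\Big\{\one x+\alpha\v:\ v_i\in A_i(x)\text{ for all }i,\ \textstyle\sum_iv_i=0\Big\}.
\]

\section{A Lossless Approach to Separation}\label{sec:main}

We first describe how the agents use the tracker. Fix a smooth function $\varphi\ge0$ with support in $(0,\tau)$ and integral one. A \emph{query of depth $m$} on a matrix $\r$ lasts $(2m+1)\tau$ and has three parts:
\begin{enumerate}[a.]
\item apply $\u=0$ for time $m\tau$, and record the output $\y^-$;
\item apply the pulse $\u=\varphi(\cdot)\r$ for time $\tau$;
\item apply $\u=0$ for time $m\tau$, and record the output $\y^+$.
\end{enumerate}
The answer $\hat\r=\y^+-\y^-$ approximates $J\r$.

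For $k\ge1$, let $b_k$ be the largest power of two dividing $k$, and let $m_k=1+\log_2b_k$. The depths $m_k$ are thus $1,2,1,3,1,2,1,4,\dots$. Put $\s_1=0$, and $\h_k=\hat\h_k=0$ for $k\le0$. Step $k$ of the \emph{dyadic law} is
\begin{align}
\p_k&=P(\s_k),\qquad \h_k=2\p_k-\s_k,\label{eq:law1}\\
\r_k&=\h_k-\tfrac32\h_{k-b_k}+\tfrac12\h_{k-3b_k},\label{eq:law2}\\
\hat\h_k&=\hat\r_k+\tfrac32\hat\h_{k-b_k}-\tfrac12\hat\h_{k-3b_k},\label{eq:law3}\\
\s_{k+1}&=\tfrac{k}{k+1}\big(\s_k-\p_k+\hat\h_k\big),\label{eq:law4}
\end{align}
where $\hat\r_k$ is the answer to a query of depth $m_k$ on $\r_k$. Every operation acts row by row, so the law is local.

In words, each agent predicts its next value by linear extrapolation and submits only the prediction error. Extrapolations over long spans are rare, and they receive deep queries. An agent needs to remember only its values at the last two multiples of each power of two, which is $O(\log k)$ vectors.

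Step $k$ occupies an interval $[t_{k-1},t_k)$, with $t_0=0$. Since
\begin{equation}\label{eq:time}
\sum_{l=1}^km_l=\sum_{j\ge0}\lfloor k/2^j\rfloor\le2k,
\end{equation}
we have $t_k\le5k\tau$. On this interval, the agents' estimates are the rows of $\p(t):=\p_k$, and we write $\res(t)=\|G(\s_k)\|$.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:problem} hold, and let $\alpha>0$ be arbitrary. Apply the dyadic law to any flow tracker with settling time $\tau$, from any admissible initial condition. Let $\s^*=\one x^*+\alpha\v^*$ be the point of least norm in $Z$, and let $R=\max\{\|\s^*\|,c\|\x(0)\|\}$. Then, for all $t>0$,
\[
\res(t)\le\frac{25R\tau}{t},\qquad \|\p(t)-\one x^*\|\le2R .
\]
Moreover, $\lim_{t\to\infty}p_i(t)=x^*$ for every $i\in[n]$.
\end{theorem}

Knowledge of $\tau$ can be dropped at the price of a factor that grows as slowly as one wishes.

\begin{corollary}\label{cor:unknown}
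Let step $k$ use $\tau_k$ in place of $\tau$, where $0<\tau_1\le\tau_2\le\cdots$ and $\tau_k\to\infty$. Under Assumption~\ref{as:problem}, for every flow tracker, $\|G(\s_k)\|=O(1/k)$ and $p_i(t)\to x^*$. For instance, $\tau_k=\log\log(k+15)$ gives $\res(t)=O(\log\log t/t)$. The implied constants depend on the tracker, its initial condition and the problem.
\end{corollary}

The dyadic law is linear apart from the resolvents, but it varies with time. We next ask whether it could be replaced by a time-invariant one. By a \emph{linear time-invariant feedback} we mean the following. Every agent runs the same finite-dimensional real linear time-invariant system, from the zero state, on each of the $d$ coordinates. Its inputs are $\omega_i=-\nabla f_i(p_i)$ and $y_i$. Its outputs are the estimate $p_i$ and the tracker input $u_i$. The signals $u_i,y_i$ may consist of any fixed number $m$ of vectors in $\R^d$, so that the tracker operates in dimension $md$. The direct feedthrough from $\omega_i$ to $p_i$ is required to be nonnegative; a positive value amounts to a proximal step.

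\begin{theorem}\label{thm:lti}
Fix a linear time-invariant feedback, $c>1$, and $\lambda\in(0,1)$. There are a linear time-invariant flow tracker with constants $(c,\lambda)$ on two permanently connected agents, and convex quadratic costs on $\R^4$ with a strongly convex sum, for which the estimates do not both converge to the minimizer.
\end{theorem}

The tracker in the proof is an arbitrarily small perturbation of Laplacian averaging. The perturbation couples coordinates, as Definition~\ref{def:tracker} permits. The curvature of the costs is chosen after the feedback, so the theorem does not conflict with methods tuned to a known smoothness constant.

\section{Implications}\label{sec:implications}

\subsection{Distributed Optimization using Averaging and Push-Sum}
Let $L(t)$ be measurable and locally bounded, with nonpositive off-diagonal entries and zero column sums. Let $\Phi(t,s)$ be the transition matrix of $-L(t)$. The push-sum dynamics is
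\begin{equation}\label{eq:push}
\dot\x=-L(t)\x+\u,\qquad \dot w=-L(t)w,\quad w(0)=\one,\qquad y_i=x_i/w_i .
\end{equation}
When $L(t)$ is weight-balanced, $w\equiv\one$ and~\eqref{eq:push} is the averaging dynamics. The next statement is essentially contained in~\cite{TG}, where its hypothesis is called a class $P^*$ weakly exponentially ergodic flow. We include a proof to show that the constants are uniform.

\begin{proposition}\label{prop:push}
Suppose that, for all $t\ge s\ge0$, $\Phi(t,s)$ lies within $a\lambda^{t-s}$ of a rank-one column-stochastic matrix and $\Phi(t,s)\one\ge p^*\one$, where $\lambda\in(0,1)$ and $p^*>0$. Then~\eqref{eq:push} is a flow tracker with constants $c=\max\{1,a(1+\sqrt n)/p^*\}$ and $\lambda$.
\end{proposition}

Theorem~\ref{thm:main} and the upper bounds below therefore hold on these time-varying directed networks. Neither balance nor a common stationary distribution is needed.

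\subsection{Lipschitz Costs and Optimality of the Rate}

\begin{theorem}\label{thm:lip}
Let each $f_i:\R^d\to\R$ be convex and $M$-Lipschitz, and let $F$ have a minimizer of norm at most $\rho$, where $M,\rho>0$. For any flow tracker with settling time $\tau$ and $\x(0)=0$, the dyadic law with $\alpha=\rho/M$ satisfies
\[
\frac1n\sum_{i=1}^nF(p_i(t))-\min F\le\frac{210\,nM\rho\,\tau}{t}\qquad\text{for all }t>0 .
\]
\end{theorem}

For the converse, let $V_l\subseteq\R^d$ be the span of the first $l$ coordinate vectors, with $V_0=\{0\}$. Call a law \emph{zero-respecting} if there is an $\epsilon>0$ with the following property. Whenever $V_l$ is invariant under all resolvents of $\partial f_i$ and $y_i\in V_l$ on $[0,t]$, we have $p_i\in V_l$ on $[0,t]$ and $u_i\in V_l$ on $[0,t+\epsilon]$. This permits unlimited local computation and arbitrarily short reaction times. The dyadic law is zero-respecting with $\epsilon=\tau$.

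\begin{proposition}\label{prop:lower}
There is an absolute constant $\tau_0$ such that, for every $\tau>0$, some three-agent averaging dynamics with settling time $\tau$ and $\x(0)=0$ has the following property. For all $t,M,\rho>0$, there are a dimension $d$ and costs as in Theorem~\ref{thm:lip} on which every zero-respecting law satisfies
\[
F(p_i(t))-\min F\ge\frac{M\rho}{2+\tau_0t/\tau},\qquad i=1,2,3.
\]
\end{proposition}

\subsection{Smooth and Strongly Convex Costs}
Restarting Halpern's iteration is a known way to exploit additional structure~\cite{Dia,PR}. It remains possible through a flow tracker.

\begin{theorem}\label{thm:restart}
Let Assumption~\ref{as:problem} hold, and consider any flow tracker with settling time $\tau$ and $\x(0)=0$. Restarted dyadic laws, specified in Section~\ref{sec:restart}, achieve the following, with absolute implied constants.
\begin{enumerate}[(a)]
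\item Let $R=\dist(0,Z)$. Suppose that $\dist(\s,Z)\le\kappa\|G(\s)\|$ whenever $\|\s\|\le6R$, for a known $\kappa\ge1$. Then, for some solution $x^*$,
\[
\|\p(t)-\one x^*\|\le18R\,2^{-t/(77\kappa\tau)} .
\]
If each $f_i$ is $\mu$-strongly convex with $\ell$-Lipschitz gradient, one may take $\alpha=(\mu\ell)^{-1/2}$ and $\kappa=1+\sqrt{\ell/\mu}$.
\item Let each $A_i$ be $\mu$-strongly monotone, and let $v_i^*\in A_i(x^*)$ sum to zero. Suppose that $\mu$ and positive bounds $\Lambda\ge\|\v^*\|$ and $\rho\ge\|\one x^*\|$ are known. For $0<\varepsilon\le\rho/2$, estimates with $\|\p-\one x^*\|\le\varepsilon$ are produced within time $O\big(\tau\Lambda/(\mu\varepsilon)+\tau\log(\rho/\varepsilon)\big)$.
\item Let each $f_i$ be convex with $\ell$-Lipschitz gradient, where $\ell>0$ is known. Let $x^*$ minimize $F$, and put $v_i^*=\nabla f_i(x^*)$ and $\rho=\max\{\|\one x^*\|,\|\v^*\|/\ell\}$. Estimates with $\frac1n\sum_iF(p_i)-\min F\le\varepsilon$ are produced within time $O\big(\tau+\tau\rho\sqrt{\ell/\varepsilon}\big)$.
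\end{enumerate}
\end{theorem}

A finite $\kappa$ in (a) also exists for convex piecewise linear-quadratic costs, including linear programs with private constraints. In that case $G$ is piecewise affine. By~\cite{Rob}, the required inequality holds wherever $\|G(\s)\|$ is small enough, and hence on bounded sets after enlarging $\kappa$.

\subsection{Distributed Optimization using Approximate Averaging}
The proof of Theorem~\ref{thm:main} uses the tracker only through the accuracy of its queries. This gives a discrete-time statement.

\begin{corollary}\label{cor:discrete}
Suppose that a routine, given $\r$ and $m$, uses at most $\chi m$ communication rounds to return $\hat\r$ with $\|\hat\r-J\r\|\le\delta^m\|\r\|$. Under Assumption~\ref{as:problem}, the iteration \eqref{eq:law1}--\eqref{eq:law4} satisfies $\|G(\s_k)\|\le5\|\s^*\|/k$ and $\p_k\to\one x^*$, with $\s^*$ and $x^*$ as in Theorem~\ref{thm:main}. Its first $k$ steps use at most $2\chi k$ rounds.
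\end{corollary}

The routine need not be linear, preserve sums, or leave consensus vectors unchanged. For the gossip matrices of~\cite{KBGF}, $\chi$ is a constant multiple of the network condition number, and the proof of Theorem~\ref{thm:lip} recovers their optimal communication bound for Lipschitz convex costs. That work also optimizes the number of subgradient evaluations, which we do not count.

\section{Technical Details and Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}
We begin with the accuracy of a query. Let $Q_k=Q(t_k)$. Since $c\ge1$, we have $\lambda^{m\tau}\le c\lambda^{m\tau}\le\delta^m$ for all $m\ge1$. Hence $Q\le\delta^{m_k}Q_{k-1}$ at the first reading of step $k$, and $Q\le\delta^{2m_k+1}Q_{k-1}+\delta^{m_k}\|\r_k\|$ at the second. Between the readings, $J\x$ increases by exactly $J\r_k$. Therefore
\begin{equation}\label{eq:query}
\|\hat\r_k-J\r_k\|\le\delta^{m_k}\big(2Q_{k-1}+\|\r_k\|\big),\qquad
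Q_k\le\delta Q_{k-1}+\delta^{m_k}\|\r_k\| .
\end{equation}

The first lemma concerns only mixing.

\begin{lemma}\label{lem:track}
Let $(\h_k)$ be any sequence, with $\h_k=\hat\h_k=0$ for $k\le0$. Suppose that \eqref{eq:law2}, \eqref{eq:law3} and~\eqref{eq:query} hold for $1\le k\le K$, with some numbers $Q_k\ge0$. Then
\[
\|\hat\h-J\h\|_{[K]}\le\frac{Q_0+\|\Delta^2\h\|_{[K]}}{200}.
\]
\end{lemma}

\begin{proof}
Write $D=\|\Delta^2\h\|_{[K]}$. Say that $k$ has \emph{level} $j$ if $b_k=2^j$, and let $\|\cdot\|_{(j)}$ be the norm $\|\cdot\|_{[K]}$ restricted to the indices of level $j$.

\emph{Prediction errors.} Let $k$ have level $j$, and put $b=2^j$. Substituting $\h_k=\sum_{q\ge1}q\,\Delta^2\h_{k-q+1}$ into~\eqref{eq:law2} gives
\[
\r_k=\sum_{q=1}^{3b}\gamma_q\,\Delta^2\h_{k-q+1},\qquad
\gamma_q=\min\Big\{q,\frac{3b-q}2\Big\},\qquad\sum_{q=1}^{3b}\gamma_q=\frac{3b^2}2 .
\]
Only indices $l=k-q+1\ge1$ contribute, and for these $k\le ql\le3bl$. Young's convolution inequality yields
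\begin{equation}\label{eq:rlevel}
\|\r\|_{(j)}\le3b\cdot\tfrac32b^2D=\tfrac92\,8^jD .
\end{equation}

\emph{Memory of the tracker.} Let $\Theta=(\sum_{k=1}^Kk^2Q_{k-1}^2)^{1/2}$. By~\eqref{eq:query}, $(k+1)Q_k\le2\delta kQ_{k-1}+2\delta^{m_k}k\|\r_k\|$. With~\eqref{eq:rlevel}, this gives
\[
\Theta\le Q_0+2\delta\Theta+2\sum_{j\ge0}\delta^{j+1}\|\r\|_{(j)}\le Q_0+2\delta\Theta+\frac{9\delta D}{1-8\delta}.
\]
Thus $\Theta\le1.01Q_0+0.01D$. The first inequality in~\eqref{eq:query} gives
\begin{equation}\label{eq:Hj}
H_j:=\|\hat\r-J\r\|_{(j)}\le\delta^{j+1}\big(2\Theta+\tfrac92\,8^jD\big).
\end{equation}

\emph{Propagation across levels.} The error $\e_k=\hat\h_k-J\h_k$ satisfies
\[
\e_k=\tfrac32\e_{k-b_k}-\tfrac12\e_{k-3b_k}+(\hat\r_k-J\r_k).
\]
Let $E_j$ be the norm $\|\e\|_{[K]}$ restricted to the multiples of $2^j$. If $k$ has level $j$, then $k-b_k$ and $k-3b_k$ are multiples of $2^{j+1}$. When they are positive, they are at least $2k/3$ and $2k/5$, respectively. Hence
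\[
\|\e\|_{(j)}\le\big(\tfrac32\cdot\tfrac32+\tfrac12\cdot\tfrac52\big)E_{j+1}+H_j,
\qquad
E_j=\big(E_{j+1}^2+\|\e\|_{(j)}^2\big)^{1/2}\le4E_{j+1}+H_j .
\]
Since $E_j=0$ when $2^j>K$, we conclude from~\eqref{eq:Hj} that
\[
E_0\le\sum_{j\ge0}4^jH_j\le\frac{2\delta\Theta}{1-4\delta}+\frac{4.5\,\delta D}{1-32\delta}\le0.0021Q_0+0.0047D .\qedhere
\]
\end{proof}

The second lemma concerns only optimization. We allow a general anchor $\s_1$ for later use.

\begin{lemma}\label{lem:halpern}
Let $K\ge0$, write $\g_k=G(\s_k)$ and $\h_k=2P(\s_k)-\s_k$, and suppose that
\begin{equation}\label{eq:halpern}
\s_{k+1}=\tfrac1{k+1}\s_1+\tfrac k{k+1}(\s_k-\g_k+\e_k),\qquad1\le k\le K .
\end{equation}
Let $\s^*\in Z$ and $R$ satisfy $\|\s_1-\s^*\|\le R$ and $\|\e\|_{[K]}\le R$. Then, for $1\le k\le K+1$,
\[
\|\g_k\|\le\frac{5R}k,\qquad\|\s_k-\s^*\|\le2R,\qquad\|\h_k-\h_1\|\le\|\s_k-\s_1\|\le3R .
\]
Moreover, $\big(\sum_{k=3}^{K+1}k^2\|\Delta^2\h_k\|^2\big)^{1/2}\le52R$.
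\end{lemma}

\begin{proof}
\emph{Boundedness.} The map $I-G$ is nonexpansive and fixes $\s^*$, and $k\|\e_k\|\le R$. Therefore
\[
(k+1)\|\s_{k+1}-\s^*\|\le k\|\s_k-\s^*\|+2R .
\]
By induction, $\|\s_k-\s^*\|\le2R$. So $\z_k:=\s_k-\s_1$ has norm at most $3R$. The bound on $\h_k-\h_1$ follows because $2P-I$ is nonexpansive.

\emph{Residual.} Equation~\eqref{eq:halpern} has the two equivalent forms
\begin{equation}\label{eq:two}
(k+1)(\s_{k+1}-\s_k)=-\z_k-k(\g_k-\e_k),\qquad
k(\s_{k+1}-\s_k)=-\z_{k+1}-k(\g_k-\e_k).
\end{equation}
Put $\d_k=\g_{k+1}-\g_k$. Apply~\eqref{eq:coco} to $\s_{k+1}$ and $\s_k$, and multiply by $k(k+1)$. Using the second form against $\g_{k+1}$ and the first against $\g_k$, we get
\[
k(k+1)\|\d_k\|^2\le-(k+1)\ip{\g_{k+1}}{\z_{k+1}+k\g_k-k\e_k}+k\ip{\g_k}{\z_k+k\g_k-k\e_k}.
\]
Let $\Psi_k=k\ip{\g_k}{\z_k}+\frac{k(k-1)}2\|\g_k\|^2$, so that $\Psi_1=0$. Since $2\ip{\g_{k+1}}{\g_k}=\|\g_{k+1}\|^2+\|\g_k\|^2-\|\d_k\|^2$, the last inequality becomes
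\begin{equation}\label{eq:potential}
\Psi_{k+1}-\Psi_k+\tfrac{k(k+1)}2\|\d_k\|^2\le k(k+1)\ip{\d_k}{\e_k}+k\ip{\g_k}{\e_k}.
\end{equation}
Next, \eqref{eq:coco} applied to $\s_k$ and $\s^*$ gives $\ip{\g_k}{\z_k}\ge\|\g_k\|^2-R\|\g_k\|$. Thus $2\Psi_k\ge(k\|\g_k\|-R)^2-R^2$.

Define
\[
\Gamma=\max_{1\le k\le K+1}k\|\g_k\|,\qquad S_k=\Big(\sum_{l<k}l(l+1)\|\d_l\|^2\Big)^{1/2}.
\]
Sum~\eqref{eq:potential} over the indices below $k$. By the Cauchy--Schwarz inequality, the right-hand sides sum to at most $\sqrt2RS_k+1.3\,\Gamma R$. Hence
\[
(k\|\g_k\|-R)^2+(S_k-\sqrt2R)^2\le3R^2+2.6\,\Gamma R,\qquad k\le K+1 .
\]
At an index attaining $\Gamma$, this implies $(\Gamma-5R)(\Gamma+0.4R)\le0$, so $\Gamma\le5R$. Taking $k=K+1$ then gives $S:=S_{K+1}\le(4+\sqrt2)R\le5.5R$.

\emph{Second differences.} Let $2\le k\le K$. The first form in~\eqref{eq:two} at $k$ and the second at $k-1$ give
\[
(k+1)\Delta^2\s_{k+1}=\frac{2\z_k}{k-1}+\g_{k-1}-k\d_{k-1}+k\e_k-(k+1)\e_{k-1}.
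\]
By~\eqref{eq:G}, $N\h_k=\s_k-2\g_k$. Consequently,
\[
(k+1)N\Delta^2\h_{k+1}=\frac{2\z_k}{k-1}+\g_{k-1}+(k+2)\d_{k-1}-2(k+1)\d_k+k\e_k-(k+1)\e_{k-1}.
\]
Over $2\le k\le K$, the six terms on the right have $\ell_2$-norms at most $7.8R$, $6.5R$, $3S$, $3S$, $R$ and $3R$. These sum to at most $52R$, and $N$ is an isometry.
\end{proof}

We now close the loop between the two lemmas.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\e_k=\hat\h_k-J\h_k$. By~\eqref{eq:G}, the update~\eqref{eq:law4} is~\eqref{eq:halpern} with $\s_1=0$. We claim that $\|\e\|_{[K]}\le R$ for all $K$.

The claim is trivial for $K=0$. Suppose that it holds for $K$, so that Lemma~\ref{lem:halpern} applies. We have $\|\Delta^2\h_1\|=\|\h_1\|=2\|\g_1\|\le2R$. If $K\ge1$, we also have $\|\Delta^2\h_2\|\le\|\h_2-\h_1\|+\|\h_1\|\le5R$. Thus
\[
\|\Delta^2\h\|_{[K+1]}\le2R+10R+52R=64R .
\]
Since $Q_0\le R$, Lemma~\ref{lem:track} gives $\|\e\|_{[K+1]}\le65R/200\le R$. This proves the claim.

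The bounds of Lemma~\ref{lem:halpern} therefore hold for all $k$. For $t\in[t_{k-1},t_k)$ we have $t<5k\tau$, so $\res(t)\le5R/k\le25R\tau/t$. Also, $\|\p_k-\one x^*\|\le\|\s_k-\s^*\|\le2R$, because $P(\s^*)=\one x^*$.

Finally, let $\s^\circ_k$ solve~\eqref{eq:halpern} with $\s_1^\circ=0$ and no errors. By Wittmann's theorem, $\s_k^\circ\to\s^*$. Since $I-G$ is nonexpansive,
\[
k\|\s_k-\s_k^\circ\|\le\sum_{l<k}l\|\e_l\|\le\sqrt k\,R .
\]
Hence $\s_k\to\s^*$ and $\p_k\to\one x^*$.
\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:unknown} and~\ref{cor:discrete}]
The bounds in terms of $k$ used only~\eqref{eq:query}, with $R=\max\{\|\s^*\|,Q_0\}$. In Corollary~\ref{cor:discrete}, \eqref{eq:query} holds with $Q_k\equiv0$, and~\eqref{eq:time} counts the rounds.

In Corollary~\ref{cor:unknown}, $\tau_k$ is a settling time for all $k$ beyond some $k_0$, so~\eqref{eq:query} holds for $k>k_0$. Enlarge the numbers $Q_{k_0-1},\dots,Q_0$, in this order, until it also holds for $k\le k_0$. The preceding proof then applies with a finite $R$. The rate in $t$ follows from $(k-1)\tau_1\le t<5k\tau_k$ during step $k$.
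\end{proof}

\subsection{Proof of Theorem~\ref{thm:lti}}
\begin{proof}
Suppose that the feedback succeeds for all trackers and costs of the stated kind. Identify $\R^4$ with $\C^2$. The feedback is real and acts alike on all coordinates, so it is $\C$-linear.

\emph{A family of trackers.} Put $\nu=2\log(1/\lambda)$ and $\gamma=(c-1)/2$. Let $K_0,K_1\in\C^{m\times m}$ have norm at most $\gamma$ and act on the $m$ vector components of a signal. Consider
\begin{align*}
\dot x_i&=\nu(\bar x-x_i)+u_i,& \dot w_i&=\nu(\bar x-w_i),\\
\dot z_i&=-\nu z_i+\nu K_0(\bar x-w_i)+\nu K_1(x_i-\bar x),& y_i&=x_i+z_i,
\end{align*}
with $\w(0)=\z(0)=0$. Property I is clear. Both $\|\x-J\x\|$ and $\|J\x-\w\|$ are at most
\[
e^{-\nu t}\|\x(0)\|+\int_0^te^{-\nu(t-s)}\|\u(s)\|\,ds .
\]
Integrating the equation for $\z$ and using $\nu te^{-\nu t}\le e^{-\nu t/2}=\lambda^t$ gives property II with constant $1+2\gamma=c$. From now on, $\x(0)=0$.

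Let $\zeta$ be the Laplace variable. The mean of the two agents' signals (mode $0$) and their difference (mode $1$) decouple. In these modes, the tracker has transfer functions
\[
\frac{I}{\zeta}+X_0\quad\text{and}\quad\frac I{\zeta+\nu}+X_1,\qquad X_j=\frac{\nu K_j}{(\zeta+\nu)^2}.
\]
Close an agent's controller with $y=u/\zeta+e$ in mode $0$, and with $y=u/(\zeta+\nu)+e$ in mode $1$. This gives
\[
p=a_j\omega+B_je,\qquad u=C_j\omega+D_je,
\]
where $a_j,B_j,C_j,D_j$ are proper real rational functions that do not depend on $K_0,K_1$. Put $\sigma=\zeta(\zeta+\nu)/\nu$ and $W=(\sigma I-D_1)^{-1}$. Mode $0$ is obtained from mode $1$ by replacing $e$ with $e+u/\sigma$, and so
\begin{equation}\label{eq:modes}
a_0=a_1+B_1WC_1,\quad B_0=\sigma B_1W,\quad C_0=\sigma WC_1,\quad D_0=\sigma^2W-\sigma I .
\end{equation}
With $e=X_ju$, the transfer function from $\omega$ to $p$ in mode $j$ is
\[
T_j=a_j+B_jX_j(I-D_jX_j)^{-1}C_j .
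\]

\emph{Consequences of exactness.} Take $K_0=K_1=0$ and a unit vector $x^\circ$. For $f_1=f_2=\frac12\|x-x^\circ\|^2$, the transform of $p_1$ is $a_0x^\circ/(\zeta(1+a_0))$. For $f_{1,2}=\frac12\|x\mp x^\circ\|^2$, it is $a_1x^\circ/(\zeta(1+a_1))$. The limits of $p_1$ must be $x^\circ$ and $0$, respectively. By the final value theorem, $a_0$ has a pole at $0$ and $a_1(0)=0$. Thus
\begin{equation}\label{eq:expansion}
a_0=\beta_0\zeta^{-q}(1+O(\zeta)),\qquad a_1=\beta_1\zeta+O(\zeta^2),
\end{equation}
with $q\ge1$, real $\beta_0\ne0$, and real $\beta_1$.

\emph{Consequence of stability.} For $\theta\in(0,1)$ and $h>0$, take
\[
f_i(x)=\tfrac h2|n_i\cdot x-1|^2,\qquad n_{1,2}=(\pm\sqrt{1-\theta},\sqrt\theta),\qquad x\in\C^2 .
\]
The sum is strongly convex. The closed loop is invariant under exchanging the agents and negating the first coordinate. Hence $r=n_i\cdot p_i-1$ is the same for both agents, and $\omega_i=-hrn_i$. It follows that $r$ has the transform
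\[
-\frac{1}{\zeta\,\big(1+h(\theta T_0+(1-\theta)T_1)\big)} .
\]
Since $r$ converges, this function has no pole with $\operatorname{Re}\zeta>0$. As $h$ is arbitrary,
\begin{equation}\label{eq:avoid}
\theta T_0(\zeta)+(1-\theta)T_1(\zeta)\notin(-\infty,0)
\end{equation}
for all $\theta\in(0,1)$, all allowed $K_0,K_1$, and all $\zeta$ with $\operatorname{Re}\zeta>0$ at which $T_0,T_1$ are finite.

\emph{Contradiction.} Restrict $\zeta$ to a small open half-disc about $0$ in the right half-plane. There, all functions in~\eqref{eq:modes} are finite. The $B_j$ and $C_j$ are nonzero, because $a_0\ne a_1$. At each such $\zeta$, the matrices $X_0,X_1$ can be given arbitrary values of norm at most $\gamma'=\gamma/(4\nu)$.

If $\|D_j(\zeta)\|>1/\gamma'$ for some $j$, then by Lemma~\ref{lem:rankone} in the Appendix, $T_j(\zeta)$ can take every sufficiently large complex value. With the other perturbation set to zero, this contradicts~\eqref{eq:avoid}. So $\|D_0\|,\|D_1\|\le1/\gamma'$, and~\eqref{eq:modes} gives $\|W\|=O(|\zeta|^{-2})$. By~\eqref{eq:expansion},
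\[
\|B_1\|\,\|C_1\|\ge\frac{|a_0-a_1|}{\|W\|}\ge\mathrm{const}\cdot|\zeta| .
\]
By Lemma~\ref{lem:rankone} again, there is a fixed $\epsilon>0$ such that $T_1(\zeta)$ can take every value within $\epsilon|\zeta|$ of $a_1(\zeta)$.

Let $\beta=\beta_1+\mathrm{i}\epsilon/2$. For small $\zeta$, the point $\beta\zeta$ is interior to this disc, and
\[
\beta\zeta/a_0(\zeta)=(\beta/\beta_0)\,\zeta^{q+1}(1+O(\zeta)).
\]
Since $\beta/\beta_0$ is not real and $q+1\ge2$, the argument of $(\beta/\beta_0)\zeta^{q+1}$ crosses an odd multiple of $\pi$ as $\arg\zeta$ runs over $(-\pi/2,\pi/2)$. By continuity, each sufficiently small half-circle contains a $\zeta$ at which $\beta\zeta/a_0(\zeta)$ is a negative real number. At that point, $\theta a_0+(1-\theta)\beta\zeta=0$ for some $\theta\in(0,1)$. Choose $K_0=0$, and choose $K_1$ so that $T_1(\zeta)=\beta\zeta-\epsilon'$ for a small $\epsilon'>0$. This violates~\eqref{eq:avoid}.
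\end{proof}

\subsection{Proofs of Proposition~\ref{prop:push}, Theorem~\ref{thm:lip} and Proposition~\ref{prop:lower}}

\begin{proof}[Proof of Proposition~\ref{prop:push}]
The zero column sums give property I and $\one^Tw=n$. Let $\z=\x-w\bar x$. Then $\dot\z=-L\z+(\u-w\bar u)$. Both $\z(0)$ and $\u-w\bar u$ have zero column sums. Rank-one column-stochastic matrices annihilate such matrices, so $\Phi(t,s)$ acts on them with norm at most $a\lambda^{t-s}$. Property II now follows from $\|\z(0)\|\le\|\x(0)\|$, $\|\u-w\bar u\|\le(1+\sqrt n)\|\u\|$, and $y_i-\bar x=z_i/w_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lip}]
The minimizer of norm at most $\rho$ gives a point of $Z$ with squared norm at most $n\rho^2+n\alpha^2M^2$. Hence $R\le\sqrt{2n}\,\rho$ in Theorem~\ref{thm:main}. By convexity and~\eqref{eq:G},
\[
\sum_if_i(p_i)-F(x^*)\le\ip{\v}{(I-J)\p}+\ip{J\v}{\p-\one x^*}\le\big(\sqrt nM+2R/\alpha\big)\res(t).
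\]
By the Lipschitz property,
\[
\frac1n\sum_iF(p_i)-\sum_if_i(p_i)\le2M\sum_i\|p_i-\bar p\|\le2\sqrt nM\res(t).
\]
The two bounds add up to at most $(3+2\sqrt2)\sqrt nM\res(t)$. Theorem~\ref{thm:main} completes the proof, since $25\sqrt2(3+2\sqrt2)<210$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Call $[(l-1)\theta,l\theta)$ phase $l$. In odd phases, let $\{1,2\}$ be the only edge, and in even phases let it be $\{2,3\}$. The active edge has weight $1/\theta$. The transition matrix over two phases does not depend on $\theta$, and it is a strict contraction on zero-sum vectors. By Proposition~\ref{prop:push}, $\tau_0\theta$ is a settling time for some absolute constant $\tau_0$. Set $\theta=\tau/\tau_0$.

We use a chain construction as in~\cite{AS}. Let $d=\lfloor t/\theta\rfloor+2$, write $x^l$ for the coordinates of $x$, and take $f_2=0$ and
\[
f_1(x)=\frac M{\sqrt d}\Big(\Big|x^1-\frac\rho{\sqrt d}\Big|+\sum_{\substack{2\le l<d\\ l\text{ even}}}|x^l-x^{l+1}|\Big),\qquad
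f_3(x)=\frac M{\sqrt d}\sum_{\substack{1\le l<d\\ l\text{ odd}}}|x^l-x^{l+1}| .
\]
These costs are $M$-Lipschitz. Their sum vanishes at the point with all coordinates equal to $\rho/\sqrt d$. It is at least $M\rho/d$ wherever $x^d=0$.

The space $V_l$ is invariant under the resolvents of $\partial f_1$ for odd $l$, of $\partial f_3$ for even $l$, and of $\partial f_2$ for all $l$. We claim that, up to the end of phase $l<d$, the signals of the two agents linked in that phase lie in $V_l$, and those of the remaining agent lie in $V_{l-1}$. Assume this for the previous phase, or use $\x(0)=0$ if $l=1$. The stated spaces are invariant for the respective agents, and the averaging dynamics preserves them. The zero-respecting property then extends the claim through phase $l$ in time increments of $\epsilon$. In particular, $p_i(t)\in V_{d-1}$, and the bound follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:restart}}\label{sec:restart}
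Let $\mathbf U(t)=\int_0^t\u(s)\,ds$. Each agent knows its own row of $\mathbf U$, and $J\x=J\mathbf U$ because $\x(0)=0$. An \emph{epoch} with anchor $\s_1$ and length $K\ge1$ proceeds as follows.
\begin{enumerate}[a.]
\item Compute $\h_1$, apply a pulse with integral $\h_1-\mathbf U$, wait for time $K\tau$, and record the output $\y^\circ$.
\item Perform $K$ steps of the dyadic law with fresh memory. In~\eqref{eq:law2}, use the sequence $\h_k-\h_1$, extended by zero to $k\le0$. Replace~\eqref{eq:law4} by
\[
\s_{k+1}=\tfrac1{k+1}\s_1+\tfrac k{k+1}(\s_k-\p_k+\y^\circ+\hat\h_k).
\]
\end{enumerate}
The epoch lasts at most $7K\tau$. The estimate is $P(\s_1)$ during part a, and the final estimate is $P(\s_{K+1})$.

\begin{lemma}\label{lem:epoch}
Suppose that $\|\s_1-\s^*\|\le R$ for some $\s^*\in Z$, and that at the start of the epoch
\begin{equation}\label{eq:carry}
Q+\|\h_1-\mathbf U\|\le100KR .
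\end{equation}
Then the conclusions of Lemma~\ref{lem:halpern} hold, and $Q+\|\h_{K+1}-\mathbf U\|\le13KR$ at the end of the epoch.
\end{lemma}

\begin{proof}
Let $Q_0$ be the value of $Q$ when $\y^\circ$ is read. Then $\|\y^\circ-J\h_1\|\le Q_0\le100K\delta^KR$, so $K^{3/2}Q_0\le R/2$. The iteration has the form~\eqref{eq:halpern} with
\[
\e_k=(\y^\circ-J\h_1)+\big(\hat\h_k-J(\h_k-\h_1)\big).
\]
If $\|\e\|_{[k]}\le R$ and $k<K$, Lemmas~\ref{lem:track} and~\ref{lem:halpern} give
\[
\|\e\|_{[k+1]}\le R/2+(Q_0+6R+52R)/200\le R .
\]
By induction, Lemma~\ref{lem:halpern} applies to the whole epoch. In particular, $\|\h_k-\h_1\|\le3R$, and so $\|\r_k\|\le9R$. At the end, $\mathbf U=\h_1+\sum_{k\le K}\r_k$. Thus $\|\h_{K+1}-\mathbf U\|\le(3+9K)R$ and $Q\le Q_0+9K\delta R\le KR$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:restart}]
Number the epochs $j=0,1,\dots$, and let the first anchor be $0$. Condition~\eqref{eq:carry} holds for the first epoch in each case below, since then $Q=0$, $\mathbf U=0$ and $\|\h_1\|\le2\dist(0,Z)$.

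We use the following result of~\cite{GB}. If $f$ is $\mu$-strongly convex with $\ell$-Lipschitz gradient, then $2(I+\alpha\nabla f)^{-1}-I$ has Lipschitz constant $\max\{\frac{\alpha\ell-1}{\alpha\ell+1},\frac{1-\alpha\mu}{1+\alpha\mu}\}$. For such costs, \eqref{eq:G} therefore gives
\begin{equation}\label{eq:eb}
\|\s-\s^*\|\le\big(1+\max\{\alpha\ell,1/(\alpha\mu)\}\big)\|G(\s)\| .
\end{equation}
This proves the last sentence of (a).

(a) Use $K=\lceil10\kappa\rceil\le11\kappa$ in every epoch, with $\s_{K+1}$ as the next anchor. Let $R_j=2^{-j}R$. Suppose that the anchor of epoch $j$ is within $R_j$ of $Z$, has norm at most $6(R-R_j)$, and satisfies~\eqref{eq:carry} with $R_j$. By Lemma~\ref{lem:epoch},
\[
\|\s_{K+1}\|\le6(R-R_{j+1}),\qquad\dist(\s_{K+1},Z)\le5\kappa R_j/K\le R_{j+1},
\]
and~\eqref{eq:carry} holds for the next epoch. So these properties hold for all $j$. All iterates of epoch $j$ lie within $3R_j$ of its anchor. The anchors therefore converge to a point of $Z$, which is within $9R_j$ of those iterates. Since $P$ is nonexpansive and each epoch lasts at most $77\kappa\tau$, the bound follows.

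(b) Let $\rho_j=2^{-j}\rho$. Epoch $j$ uses $\alpha=\rho_j/\Lambda$ and $K_j=\lceil160\Lambda/(\mu\rho_j)\rceil$, and its final estimate is the next anchor. Suppose that its anchor is within $\rho_j$ of $\one x^*$, and that~\eqref{eq:carry} holds with $R_j=2\rho_j$. Then Lemma~\ref{lem:epoch} applies with $\s^*=\one x^*+\alpha\v^*$.

At the final iterate, monotonicity gives $\|\p-\one x^*\|^2+\alpha^2\|\v-\v^*\|^2\le\|\s-\s^*\|^2$. By strong monotonicity and the Cauchy--Schwarz inequality,
\[
\alpha\mu\|\p-\one x^*\|^2\le\alpha\ip{\v-\v^*}{(I-J)\p}+\alpha\ip{J\v}{\p-\one x^*}\le\|G(\s)\|\,\|\s-\s^*\|\le\frac{10R_j^2}{K_j}.
\]
Hence $\|\p-\one x^*\|\le\rho_{j+1}$.

Since $2P(\s^*)-\s^*=\one x^*-\alpha\v^*$, the last $\h$ of this epoch is within $5\rho_j$ of $\one x^*$. Likewise, the first $\h$ of the next epoch is within $3\rho_{j+1}$ of it. The left side of~\eqref{eq:carry} for the next epoch is thus at most $(26K_j+7)R_{j+1}$, which closes the induction. Summing $7K_j\tau$ over the epochs with $\rho_j>\varepsilon$ proves (b).

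(c) In epoch $j$, replace $f_i$ by $f_i+\frac{\mu_j}2\|\cdot\|^2$, and use
\[
\mu_j=4^{-j}\ell,\qquad\alpha_j=2^j/\ell,\qquad K_j=150\cdot2^j .
\]
The next anchor is twice the final iterate.

Let $x^{(j)}$ be the regularized minimizer, so that $\nabla F(x^{(j)})=-n\mu_jx^{(j)}$. Each $\nabla f_i$ is $1/\ell$-cocoercive, and hence
\[
\sum_i\|\nabla f_i(x^{(j)})-v_i^*\|^2\le\ell n\mu_j\ip{x^{(j)}}{x^*-x^{(j)}}\le\ell\mu_j\rho^2/4 .
\]
The first inequality also shows that $\|x^{(j)}\|\le\|x^*\|$. It follows that the zero $\s^{(j)}$ of the regularized map $G$ satisfies
\[
\|\s^{(j)}-\alpha_j\v^*\|\le(1+\alpha_j\mu_j)\rho+\rho/2\le2.5\rho .
\]

Suppose that the anchor of epoch $j$ is within $7\rho$ of $\alpha_j\v^*$, and that~\eqref{eq:carry} holds with $R=10\rho$. Both are true for $j=0$. By Lemma~\ref{lem:epoch}, the final iterate $\s$ satisfies $\|G(\s)\|\le2^{-j}\rho/3$. The constant in~\eqref{eq:eb} for the regularized costs is at most $3\cdot2^j$, so $\|\s-\s^{(j)}\|\le\rho$. Thus $2\s$ is within $7\rho$ of $\alpha_{j+1}\v^*$.

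The last $\h$ of epoch $j$ has norm at most $2R+\|\s^{(j)}\|\le K_jR$. Likewise, the first $\h$ of the next epoch has norm at most $K_{j+1}R$. So the left side of~\eqref{eq:carry} for that epoch is at most $15K_{j+1}R$, which closes the induction.

The final estimate of epoch $j$ satisfies $\|\p\|\le2\rho$, and the gradients $\nabla f_i(p_i)$ are the rows of $\v-\mu_j\p$. Bound each $f_i(p_l)$ above by smoothness at $p_i$, and $f_i(x^*)$ below by convexity at $p_i$. This gives
\begin{align*}
\frac1n\sum_lF(p_l)-F(x^*)&\le\ip{J(\v-\mu_j\p)}{\p-\one x^*}+\ell\|(I-J)\p\|^2\\
&\le3\rho\big(\|G(\s)\|/\alpha_j+2\mu_j\rho\big)+\ell\|G(\s)\|^2\le8\cdot4^{-j}\ell\rho^2 .
\end{align*}
Epoch $j$ ends by time $O(2^j\tau)$, which proves (c).
\end{proof}

\section{Conclusions and future work}\label{sec:conclusions}
For agents with resolvent oracles and a common clock, the two properties that define a flow tracker are enough to recover the $O(1/k)$ residual of Halpern's iteration with exact averaging, at a constant number of settling times per step. The resulting rate for Lipschitz convex costs is optimal among zero-respecting laws. The same two properties are not enough for any linear time-invariant feedback that treats agents and coordinates alike. It remains open whether a linear law can attain the optimal rate while storing a bounded number of vectors, and whether Theorem~\ref{thm:lti} extends to periodic laws. It would also be useful to replace exact resolvents by an optimal number of local subgradient steps.

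\appendix
\section*{Appendix}
The proof of Theorem~\ref{thm:lti} relies on a variant of the rank-one construction behind the converse small-gain theorem~\cite{ZDG}.

\begin{lemma}\label{lem:rankone}
Let $B\in\C^{1\times m}$ and $C\in\C^{m\times1}$ be nonzero, let $D\in\C^{m\times m}$, and let $\gamma>0$. Define
\[
\Omega=\{BX(I-DX)^{-1}C:\ \|X\|\le\gamma,\ \det(I-DX)\ne0\}.
\]
If $\gamma\|D\|>1$, then $\Omega$ contains every complex number of sufficiently large modulus. If $\gamma\|D\|\le1$, then $\Omega$ contains the disc of radius $\gamma\|B\|\|C\|/2$ about $0$.
\end{lemma}

\begin{proof}
For unit column vectors $\xi,\eta$, put $\beta=(B\xi)(\eta^*C)$ and $\vartheta=\eta^*D\xi$. If $1+z\vartheta\ne0$, the matrix $X=\frac{z}{1+z\vartheta}\xi\eta^*$ satisfies
\[
\det(I-DX)=(1+z\vartheta)^{-1},\qquad BX(I-DX)^{-1}C=\beta z .
\]
Suppose that $\gamma\|D\|>1$. Choose $\xi,\eta$ with $|\vartheta|>1/\gamma$, and perturb them slightly, if necessary, so that $\beta\ne0$. As $|z|\to\infty$, we have $\|X\|\to1/|\vartheta|<\gamma$, which proves the first claim.

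Suppose that $\gamma\|D\|\le1$. Choose $\xi=B^*/\|B\|$ and $\eta=C/\|C\|$, so that $\beta=\|B\|\|C\|$. For $|z|\le\gamma/2$, we have $|1+z\vartheta|\ge1/2$, and hence $\|X\|\le\gamma$.
\end{proof}

\end{document}
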